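\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\one}{\mathbf 1}
\newcommand{\reals}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\T}{\mathcal T}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Zs}{\mathcal Z}
\newcommand{\Sm}{\mathcal S}
\newcommand{\cadlag}{c\`adl\`ag}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Semimartingale selections and a Bichteler--Dellacherie theorem for convex integral functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

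\begin{abstract}
This article determines when a nonnegative convex integral functional on a finite time interval is finite at some semimartingale. In particular, an optional mapping with nonempty closed convex values in $\reals^d$ has an optional (l\`adl\`ag) semimartingale as a selection if and only if the costs of simple strategies bounded by one are bounded below in probability. A weighted form of the condition characterizes the existence of a \cadlag\ semimartingale selection. No path regularity, boundedness or interiority is assumed. When the condition holds, the conjugate of the functional over optional semimartingales is the lower semicontinuous hull of the cost on all adapted \cadlag\ strategies, and for hard constraints we compute it explicitly. The method also shows that, in a currency market with any number of assets, absence of unbounded profits for simple long-only strategies is equivalent to the existence of a strong supermartingale price system.
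\end{abstract}

\section{Introduction}

Let $(\Omega,\F,(\F_t)_{t\in[0,T]},P)$ be a complete filtered probability space with the usual conditions and $T<\infty$. Given a nonnegative optional convex normal integrand $h$ on $\reals^d$ and an optional random measure $\mu$, put $S_t=\cl\dom h_t$ and
\begin{equation}\label{eq:f}
f(y)=\int_{[0,T]}h(y)\,d\mu+\delta_S(y),
\end{equation}
where $\delta_S(y)$ is zero if $y_t\in S_t$ for all $t$ and $+\infty$ otherwise. Perkki\"o and Trevi\~no-Aguilar \cite{pt} computed the conjugate of $Ef$ on spaces of \cadlag\ processes, assuming among other things that $S$ is filled by its \cadlag\ selections. Their formula is built from the functional
\begin{equation}\label{eq:J}
J(x)=\int h^*\Big(\frac{dx^a}{d\mu}\Big)d\mu+\int\sigma_S\Big(\frac{dx^s}{|dx^s|}\Big)|dx^s|
\end{equation}
of a finite variation process $x$. Here $\sigma_S$ is the support function and $dx=dx^a+dx^s$ is the Lebesgue decomposition with respect to $\mu$. In financial terms, $J(x)$ is the cost of the strategy $x$.

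The processes $y$ that occur in applications, such as prices and adjoint processes, have to serve as stochastic integrators. Continuity properties of $S$ do not tell whether there is even one semimartingale with $f(y)<\infty$. We characterize when there is one, and we then compute the conjugate of $f$ over semimartingales. The terms in $y_-$ that are also allowed in \cite{pt} are not considered here.

The main results are Theorems~\ref{thm:bd}, \ref{thm:hull} and \ref{thm:formula}. Theorem~\ref{thm:bd} says that $f$ is finite at an optional semimartingale if and only if
\begin{equation}\label{eq:bd}
\{J(x)\mid x\text{ elementary},\ |x|\le1\}\quad\text{is bounded below in probability.}
\end{equation}
An optional semimartingale may have right jumps. These can be removed when $S$ is right-outer semicontinuous and $\mu$ has no atoms. In general, a \cadlag\ semimartingale exists exactly when a weighted form of \eqref{eq:bd} holds. Theorem~\ref{thm:hull} shows that, under \eqref{eq:bd},
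\[
\bar J(x)=\esssup_y\Big\{\int y\,dx-f(y)\Big\},
\]
with $y$ ranging over optional semimartingales, is the lower semicontinuous hull of the cost of elementary strategies under uniform convergence in probability. Now $x$ is any adapted \cadlag\ process, so $dx$ need not be a measure. For $\mu=0$, Theorem~\ref{thm:formula} writes $\bar J$ as a stochastic integral plus a functional of the form \eqref{eq:J}. The continuous part of that functional involves only the part of $S$ that semimartingales can reach.

When $\mu=0$ and $S$ is a single \cadlag\ process, Theorem~\ref{thm:bd} is the Bichteler--Dellacherie theorem \cite{bic,dm82}; see \cite{bsv,kp} for versions in terms of arbitrage. The closest set-valued result is due to K\"uhn and Molitor \cite{km}. For one risky asset with \cadlag\ bid and ask prices, they show that absence of unbounded profits yields a semimartingale in the spread. Their semimartingale is the value of a Dynkin game, so the construction depends on the order of the real line. They go on to define costs of bounded predictable strategies under an assumption on the zeros of the spread, and \cite{kuhn} builds a fundamental theorem of asset pricing on this. Theorem~\ref{thm:currency} below extends their existence theorem to any number of assets and adds a converse. Theorems~\ref{thm:hull} and \ref{thm:formula} cover fewer strategies than \cite{km}, but they hold in every dimension and need no assumption on where the spread degenerates. In dimension one and under a fixed measure, the existence of a quasimartingale between two barriers is Mokobodzki's condition; see \cite{bis,pz}. Martingale selections are studied, e.g., in \cite{jk} and, in discrete time, in \cite{rok}.

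Section~\ref{sec:pre} fixes the notation and lists the results that we quote. Section~\ref{sec:sep} contains the duality arguments. As in the classical proof of the Bichteler--Dellacherie theorem, boundedness in probability is turned into a bound in expectation by a change of measure. We then use the duality of \cite{pt} with the roles reversed: the \cadlag\ process is the strategy, and the dual pair of random measures is the drift of the selection. Section~\ref{sec:right} shows that right limits of selections can leave $S$ only at a sequence of stopping times that does not depend on the selection. It uses random times taken from the proof of \cite[Theorem~7]{pt}; a related deterministic countability argument appears in \cite{pt22}. The main results are proved in Sections~\ref{sec:exist}--\ref{sec:formula}. Section~\ref{sec:app} treats currency markets, barriers and the extension of semimartingales from optional sets. It ends with an example showing that neither the weights nor the reduction of $S$ can be avoided.

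\section{Optional semimartingales and normal integrands}\label{sec:pre}

We write $\T$ for the $[0,T]$-valued stopping times and $\|x\|=\sup_t|x_t|$. Relations between processes hold up to evanescence. Let $\D$ be the space of $\reals^d$-valued adapted \cadlag\ processes, with $x_{0-}:=0$ and with uniform convergence in probability (ucp). Let $\D^2$ be the Banach space of those $x$ for which $\|x\|_{\D^2}=(E\|x\|^2)^{1/2}$ is finite. For a stopping time $\tau$ with values in $[0,T]\cup\{\infty\}$, put
\[
x^{\tau-}=x\one_{[0,\tau)}+x_{\tau-}\one_{[\tau,T]}.
\]
A set $G$ of extended real random variables is {\em bounded below in probability} if $\sup_{g\in G}P(g<-m)\to0$ as $m\to\infty$.

The following assumption is in force throughout. For normal integrands and measurable set-valued mappings we refer to \cite[Chapter~14]{rw}.

\begin{assumption}\label{ass}
The function $h:\Omega\times[0,T]\times\reals^d\to[0,\infty]$ is an optional convex normal integrand, and $S=\cl\dom h$ is nonempty-valued. The random measure $\mu$ is nonnegative and finite, and $t\mapsto\mu([0,t])$ is adapted.
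\end{assumption}

By the case of {\em hard constraints} we mean that $\mu=0$ and that $h$ is the indicator of an arbitrary optional mapping $S$ with nonempty closed convex values. We call $S$ {\em right-outer semicontinuous} (right-osc) if $t_n\searrow t$, $p_n\in S_{t_n}$ and $p_n\to p$ imply $p\in S_t$. The \cadlag\ mappings of \cite{pt} have this property.

A process is {\em simple} if it is a finite sum $\sum_i\xi_i\one_{[\tau_i,T]}$ with $\tau_i\in\T$ and $\xi_i\in L^\infty(\F_{\tau_i};\reals^d)$. Simple processes are dense in $\D$. The space $\X$ of {\em elementary} processes consists of the sums of a simple process and a process $\int_{[0,\cdot]}\theta\,d\mu$, where $\theta$ is optional and $\int|\theta|d\mu\in L^\infty$. For hard constraints, elementary thus means simple, and
\[
J(x)=\sum_t\sigma_{S_t}(\Delta x_t).
\]
In general, $J$ is defined on $\X$ pathwise by \eqref{eq:J}, with the value $+\infty$ unless the positive parts are integrable. It is the integral of a sublinear function of the densities of $(\mu,dx)$ with respect to any dominating measure, so it is pathwise convex. Since $h\ge0$, we have $h^*\le\sigma_S$ and in particular $J(0)\le0$. Hence
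\[
\epi J:=\{(x,g)\in\X\times L^\infty\mid J(x)\le g\}
\]
is convex and contains the origin.

Semimartingales are \cadlag, and we use their standard theory as in \cite{dm82,pro}. An {\em optional semimartingale} is an optional process $y$ such that $\sum_t|y_t-y'_t|<\infty$ almost surely for some semimartingale $y'$. Under the usual conditions this is the class studied in \cite{gal,len}. We denote it by $\Sm$. The paths of $y\in\Sm$ have left and right limits, and with the convention $y_{T+}=y_T$ one may take $y'=y_+$. The class $\Sm$ is stable under multiplication by real semimartingales. We are interested in
\[
\Y:=\{y\in\Sm\mid f(y)<\infty\text{ almost surely}\}.
\]

For $y\in\Sm$ and $x\in\D$, define
\begin{equation}\label{eq:int}
(y\bullet x)_t:=x_t\cdot y'_t-\int_{(0,t]}x_-\,dy'+\sum_{s\le t}(y_s-y'_s)\cdot\Delta x_s
\end{equation}
and $\int y\,dx:=(y\bullet x)_T$. The process $y\bullet x$ is adapted and \cadlag\ with jumps $y\cdot\Delta x$, and it depends ucp-continuously on $x$. If $x$ has finite variation, integration by parts shows that it is the Stieltjes integral $\int_{[0,\cdot]}y\,dx$. By the density of simple processes, \eqref{eq:int} does not depend on the choice of $y'$, and
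\begin{equation}\label{eq:rules}
\int y\one_{(s,t]}\,dx=(y\bullet x)_t-(y\bullet x)_s,\qquad y\bullet x^{\tau-}=(y\bullet x)^{\tau-}.
\end{equation}
Fenchel's inequality gives
\begin{equation}\label{eq:fenchel}
J(x)\ge\int y\,dx-f(y)\qquad\forall x\in\X,\ y\in\Y.
\end{equation}

Besides the section and projection theorems \cite{dm78,dm82}, we use the following three results.
\begin{itemize}
\item[(A)] Every continuous linear functional on $\D^2$ has the form
\[
x\mapsto E\Big[\int_{[0,T]}x\,du+\int_{(0,T]}x_-\,d\tilde u\Big],
\]
where $u$ is an optional and $\tilde u$ a predictable random measure, both with square integrable total variation. See \cite[VII.65]{dm82} and \cite{pp}.
\item[(B)] Let $K\subset L^1$ be convex with $0\in K$. Suppose that, whenever $P(A)>0$, some positive multiple of $\one_A$ lies outside the $L^1$-closure of $K-L^\infty_+$. Then $\sup_{\xi\in K}E[Z\xi]<\infty$ for some bounded $Z>0$. See \cite{yan}.
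\item[(C)] Given a semimartingale and a finite random variable $\eta$, there is an equivalent probability under which $\eta\in L^2$ and the semimartingale is the sum of a square integrable martingale and an adapted process with square integrable variation. See \cite[Theorem~4.1.2]{bic} and \cite[VII.58]{dm82}.
\end{itemize}

\section{Separation in probability}\label{sec:sep}

The first lemma reads (A) as a statement about optional semimartingales. Such processes also serve as dual variables in \cite{cs}.

\begin{lemma}\label{lem:rep}
For every continuous linear functional $\ell$ on $\D^2$, there is $y\in\Sm$ with $\|y\|\in L^2$ such that $\int y\,dx\in L^1$ and $\ell(x)=E\int y\,dx$ for all $x\in\D^2$.
\end{lemma}
\begin{proof}
Take $(u,\tilde u)$ from (A). Let $A_t=u([0,t])+\tilde u((0,t])$, $M_t=E[A_T\mid\F_t]$, $y'=M-A$ and $y_t=y'_t+u(\{t\})$. Then $y\in\Sm$, and $\|y\|\in L^2$ by Doob's inequality. Since $y'_T=0$, \eqref{eq:int} becomes
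\[
\int y\,dx=-\int_{(0,T]}x_-\,dM+\int_{[0,T]}x\,du+\int_{(0,T]}x_-\,d\tilde u.
\]
The first term is integrable with mean zero, by the Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities.
\end{proof}

\begin{lemma}\label{lem:sep}
Let $C\subset\D^2\times L^1$ be a convex set containing the origin. Assume that
\[
G:=\{g\mid (x,g)\in C\text{ for some $x$ with }\|x\|_{\D^2}\le1\}
\]
is bounded below in probability. Then there are a continuous linear functional $\ell$ on $\D^2$, a bounded $Z>0$ with $EZ=1$, and $c\in\reals$ such that
\[
\ell(x)-E[Zg]\le c\qquad\forall(x,g)\in C.
\]
\end{lemma}
\begin{proof}
The set $-G$ is convex and contains $0$. If $P(A)>0$, choose $m>0$ with $P(-g>m)\le P(A)/2$ for all $g\in G$. The distance in $L^1$ from $2m\one_A$ to $-G-L^\infty_+$ is then at least $mP(A)/2$. By (B), there are $Z$ as in the statement and $c$ such that $E[Zg]\ge-c$ on $G$.

The convex set $\{(x,E[Zg])\mid(x,g)\in C\}$ is therefore disjoint from the open convex set $\{\|x\|_{\D^2}<1\}\times(-\infty,-c)$. Separation gives $(\ell,\beta)\ne0$ with $\beta\ge0$ and
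\[
\ell(x)-\beta E[Zg]\le\beta c-\|\ell\|\qquad\forall(x,g)\in C.
\]
At the origin this reads $\|\ell\|\le\beta c$. Thus $\beta>0$, and we divide by $\beta$.
\end{proof}

The next lemma recovers $f$ from $J$. It requires no regularity of the paths of $y$.

\begin{lemma}\label{lem:bipolar}
Let $Q\sim P$, let $y$ be optional and let $c\in\reals$. Assume that $E_Q\int|y||dx|<\infty$ for all $x\in\X$ and that
\[
E_Q\Big[\int y\,dx-g\Big]\le c\qquad\forall(x,g)\in\epi J.
\]
Then $E_Qf(y)\le c$.
\end{lemma}
\begin{proof}
Let $p_t$ be the point of $S_t$ nearest to $y_t$ and put $a=y-p$. These processes are optional, and $\sigma_S(a)=a\cdot p$. For $\tau\in\T$ and $n,k\in\mathbb N$, let $A=\{|y_\tau|+|p_\tau|\le n\}$. Since $h^*\le\sigma_S$, the pair
\[
x=k\one_Aa_\tau\one_{[\tau,T]},\qquad g=k\one_A\,a_\tau\cdot p_\tau
\]
belongs to $\epi J$. Hence $kE_Q[\one_A|a_\tau|^2]\le c$ for all $k$ and $n$, so $a_\tau=0$. By the optional section theorem, $y$ is a selection of $S$.

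Let $h_n(v)=\min_{v'}\{h(v')+\frac n2|v-v'|^2\}$, so that $0\le h_n\nearrow h$. The process $\theta=\nabla h_n(y)$ is optional, $h^*(\theta)$ is finite, and
\[
h_n(y)=\theta\cdot y-h^*(\theta)-|\theta|^2/(2n)\le\theta\cdot y-h^*(\theta).
\]
Let $A_k$ be the optional set on which $|\theta_t|+|h_t^*(\theta_t)|+\mu([0,t])\le k$. Its sections have $\mu$-measure at most $k$. Since $h^*(0)\le0$, the pair
\[
x=\int_{[0,\cdot]}\one_{A_k}\theta\,d\mu,\qquad g=\int\one_{A_k}h^*(\theta)\,d\mu
\]
belongs to $\epi J$. Thus $E_Q\int\one_{A_k}h_n(y)\,d\mu\le c$. Monotone convergence, first in $k$ and then in $n$, completes the proof.
\end{proof}

\section{Right limits of selections}\label{sec:right}

If $y\in\Y$, then $y_+$ is a semimartingale, but it need not belong to $\Y$. The obstruction is confined to a sequence of stopping times that can be chosen before $y$ is known.

\begin{lemma}\label{lem:times}
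There is a sequence $(\rho_k)$ in $\T$, depending only on $S$ and $\mu$, such that $y_+\in\Y$ whenever $y\in\Y$ and $y_{\rho_k+}=y_{\rho_k}$ almost surely for all $k$.
\end{lemma}
\begin{proof}
Let $(O_j)$ be a countable base of open sets of $\reals^d$. For rational $q\in(0,T)$, put
\[
L_{j,q}=\sup\{t<q\mid S_t\cap O_j=\emptyset\},\qquad\sup\emptyset:=0.
\]
This is a random variable by the projection theorem, although in general not a stopping time. The essential union of the events $\{L_{j,q}=\tau\}$, $\tau\in\T$, is attained by countably many $\tau$. Let $(\rho_k)$ list these stopping times for all $j$ and $q$, together with stopping times whose graphs cover the atoms of $\mu$.

Let $y$ be as in the statement and let $\tau\in\T$. Consider an $\omega$ for which $y$ is a selection and $y_{\tau+}\notin S_\tau$. Then $\tau<T$, and some $O_j$ contains $y_{\tau+}$ and misses $S_\tau$. For a rational $q>\tau$ close to $\tau$, we have $y_t\in S_t\cap O_j$ for all $t\in(\tau,q)$. Thus $\tau=L_{j,q}$. It follows that, almost surely on $\{y_{\tau+}\notin S_\tau\}$, the time $\tau$ equals some $\rho_k$. But then $y_{\tau+}=y_\tau\in S_\tau$, so this event is null.

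By the optional section theorem, $y_+$ is a selection of $S$. Moreover, $y_+$ and $y$ differ only at countably many times, none of which is an atom of $\mu$. Hence $f(y_+)=f(y)$.
\end{proof}

\section{Semimartingales in the domain of an integral functional}\label{sec:exist}

We come to the first main result. For a process $w$ with values in $[1,\infty]$, let
\[
\X(w):=\{x\in\X\mid |x_-|\le w,\ |x_T|\le1\}.
\]
In particular, $\X(1)=\{x\in\X\mid\|x\|\le1\}$.

\begin{theorem}\label{thm:bd}
Under Assumption~\ref{ass}, the following hold.
\begin{enumerate}
\item There is an optional semimartingale $y$ with $f(y)<\infty$ almost surely if and only if $J(\X(1))$ is bounded below in probability.
\item There is a \cadlag\ semimartingale $y$ with $f(y)<\infty$ almost surely if and only if, for every sequence $(\rho_k)$ in $\T$ (repetitions allowed), there are numbers $\epsilon_k>0$ such that $J(\X(w))$ is bounded below in probability for
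\begin{equation}\label{eq:w}
w=1+\sum_{k\ge1}\one_{(\rho_k,\rho_k+\epsilon_k]}.
\end{equation}
\item If $S$ is right-osc and $\mu$ has no atoms, the conditions in 1 and 2 are equivalent.
\end{enumerate}
\end{theorem}
\begin{proof}
{\em Necessity.} Let $y\in\Y$. By \eqref{eq:int}, the integrals $\int y\,dx$ with $\|x\|\le1$ are bounded in probability. Thus \eqref{eq:fenchel} gives necessity in 1.

Let $y$ moreover be \cadlag, and let $(\rho_k)$ be given. By dominated convergence for stochastic integrals, we can choose $\epsilon_k$ so that
\[
E\Big[\Big|\int H\,dy\Big|\wedge1\Big]\le2^{-k}\quad\text{for all predictable $H$ with }|H|\le\one_{(\rho_k,\rho_k+\epsilon_k]}.
\]
For $x\in\X(w)$ and $n\ge0$, let $H^n$ be the projection of $x_-$ on the centered ball of radius $1+\sum_{k\le n}\one_{(\rho_k,\rho_k+\epsilon_k]}$. Then $|H^k-H^{k-1}|\le\one_{(\rho_k,\rho_k+\epsilon_k]}$, and $H^k\to x_-$ pointwise and boundedly. Therefore
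\[
E\Big[\Big|\int(x_--H^n)\,dy\Big|\wedge1\Big]\le2^{-n},\qquad|H^n|\le n+1.
\]
As $n$ is arbitrary, the variables $\int y\,dx=x_T\cdot y_T-\int x_-dy$ with $x\in\X(w)$ are bounded in probability. Now \eqref{eq:fenchel} gives necessity in 2.

{\em Sufficiency.} In 1, let $w=1$. In 2, let $w$ be the weight \eqref{eq:w} obtained for a sequence in which each stopping time of Lemma~\ref{lem:times} occurs infinitely often. Define the convex sets
\begin{align*}
B&=\{x'\in\D^2\mid|x'_-|\le w-1,\ x'_T=0\},\\
C&=\{(x-x',g)\mid(x,g)\in\epi J,\ x'\in B\}.
\end{align*}
We verify the assumption of Lemma~\ref{lem:sep}. Let $(x,g)\in\epi J$ and $x'\in B$ satisfy $\|x-x'\|_{\D^2}\le1$. For $k\ge1$, put
\[
\tau=\inf\{t\mid|x_t-x'_t|>k\},\qquad\hat x=k^{-1}x\one_{[0,\tau)},
\]
where $\inf\emptyset=\infty$. Then $P(\tau<\infty)\le k^{-2}$, and $\hat x$ is elementary. We have $|\hat x_-|\le(w-1+k)/k\le w$ and $|\hat x_T|\le1$, so $\hat x\in\X(w)$. On $\{\tau=\infty\}$, convexity and $J(0)\le0$ give $J(\hat x)\le g/k$. Hence
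\[
P(g<-km)\le k^{-2}+\sup_{x''\in\X(w)}P(J(x'')<-m),
\]
and the right side is small for large $k$ and $m$.

Let $\ell$, $Z$ and $c$ be given by Lemma~\ref{lem:sep}, and let $Y\in\Sm$ represent $\ell$ as in Lemma~\ref{lem:rep}. Put $dQ=Z\,dP$ and $Z_t=E[Z\mid\F_t]$. The paths of $(Z_t)$ are bounded away from zero, so $y_t:=Y_t/Z_t$ defines an element of $\Sm$. Every $x\in\X$ is adapted with essentially bounded variation, so
\[
E_Q\int|y||dx|=E\int|Y||dx|<\infty,\qquad E_Q\int y\,dx=E\int Y\,dx=\ell(x).
\]
Since $\epi J\subset C$, Lemma~\ref{lem:bipolar} gives $E_Qf(y)\le c$. Thus $y\in\Y$, which proves 1.

For 2, note that $B$ is symmetric and $(-x',0)\in C$ for $x'\in B$. Hence $\ell\le c$ on $B$. Let $\rho$ be one of the times of Lemma~\ref{lem:times}, let $n\in\mathbb N$, and let $\xi$ be $\F_\rho$-measurable with $|\xi|\le1$. Since $\rho$ occurs at least $n$ times in \eqref{eq:w}, the process $n\xi\one_{[\rho,(\rho+\epsilon)\wedge T)}$ belongs to $B$ for all small $\epsilon>0$. Thus
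\[
nE[\xi\cdot(Y_\rho-Y_{(\rho+\epsilon)\wedge T})]\le c.
\]
Let $\epsilon\searrow0$, using $\|Y\|\in L^2$, and take $\xi$ in the direction of the $\F_\rho$-measurable vector $Y_\rho-Y_{\rho+}$. This gives $nE|Y_\rho-Y_{\rho+}|\le c$ for all $n$. Hence $Y_{\rho+}=Y_\rho$ and $y_{\rho+}=y_\rho$. By Lemma~\ref{lem:times}, $y_+\in\Y$.

Under the assumptions in 3, every $y\in\Y$ satisfies $y_+\in S$ and $y_+=y$ $\mu$-almost everywhere. Thus $y_+\in\Y$, and 3 follows from 1 and 2.
\end{proof}

\section{Conjugates of integral functionals on semimartingales}\label{sec:hull}

Assume that $\Y\ne\emptyset$. The conjugate of $f$ with respect to the pairing \eqref{eq:int} is
\[
\bar J(x):=\esssup_{y\in\Y}\Big\{\int y\,dx-f(y)\Big\},\qquad x\in\D.
\]
It takes values in $(-\infty,\infty]$. The second main result identifies it with the least cost at which $x$ can be approximated by elementary strategies. Convergence in probability refers below to the topology of the extended real line.

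\begin{theorem}\label{thm:hull}
Let Assumption~\ref{ass} hold, assume that $J(\X(1))$ is bounded below in probability, and let $x\in\D$.
\begin{enumerate}
\item If $x^n\in\X$ and $x^n\to x$ in ucp, then $J(x^n)\wedge\bar J(x)\to\bar J(x)$ in probability.
\item There are $x^n\in\X$ with $x^n\to x$ in ucp and $J(x^n)\to\bar J(x)$ in probability.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:bd}, we may fix $y^0\in\Y$. Choose a sequence $(y^j)$ in $\Y$ that attains the essential supremum. By \eqref{eq:fenchel},
\[
J(x^n)\ge\max_{j\le m}\Big\{\int y^jdx^n-f(y^j)\Big\}.
\]
As $n\to\infty$, the right side converges in probability to the same expression with $x$, and that expression increases to $\bar J(x)$ with $m$. This proves 1.

For 2, suppose first that $g:=\bar J(x)$ is finite almost surely. The claim is invariant under equivalent changes of measure. By (C), we may thus assume that $\|x\|$, $g$, $f(y^0)$ and $\sum_t|y^0_t-y^0_{t+}|$ belong to $L^2$ and that $y^0_+$ decomposes as in (C). Then $\ell^0(x')=E\int y^0dx'$ is continuous on $\D^2$, and \eqref{eq:fenchel} gives
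\[
\ell^0(x')-Eg'\le Ef(y^0)\qquad\forall(x',g')\in\epi J.
\]
In view of 1, it suffices to show that $(x,g)$ is in the closure of $\epi J$ in $\D^2\times L^1$. If it is not, there are a continuous linear $\ell$, $Z\in L^\infty$ and $c\in\reals$ with
\begin{equation}\label{eq:strict}
\ell(x')-E[Zg']\le c<\ell(x)-E[Zg]\qquad\forall(x',g')\in\epi J.
\end{equation}
Here $Z\ge0$, because $g'$ may be increased by any element of $L^\infty_+$. Adding a small positive multiple of $(\ell^0,1,Ef(y^0))$ to $(\ell,Z,c)$ preserves \eqref{eq:strict}. After scaling, we may therefore assume that $EZ=1$ and that $Z$ is also bounded away from zero.

The space $\D^2$ is then the same under $P$ and under $dQ=Z\,dP$. Lemma~\ref{lem:rep}, applied under $Q$, gives $y\in\Sm$ with $\|y\|\in L^2$ and $\ell(x')=E_Q\int y\,dx'$ on $\D^2$. By Lemma~\ref{lem:bipolar}, $E_Qf(y)\le c$. Thus $y\in\Y$, and \eqref{eq:strict} gives
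\[
E_Q\Big[\int y\,dx-f(y)-g\Big]>0.
\]
This contradicts the definition of $g$.

Now let $x$ be arbitrary. Let $I$ consist of $T$ and the rationals in $[0,T]$. For $t\in I$, define the $\F_t$-measurable variable
\[
R_t=\esssup_{y\in\Y}\Big\{(y\bullet x)_t-\int_{[0,t]}h(y)\,d\mu\Big\}.
\]
Since $y\one_{[0,t]}+y^0\one_{(t,T]}\in\Y$ for $y\in\Y$, \eqref{eq:rules} gives
\[
R_t\le\bar J(x)+2\|y^0\bullet x\|+f(y^0).
\]
The stopping times $\tau_k=\inf\{t\in I\mid R_t>k\}$ therefore satisfy
\begin{equation}\label{eq:loc}
P(\bar J(x)<\infty,\ \tau_k<\infty)\to0.
\end{equation}
Fix $k$ and write $\tau=\tau_k$. By \eqref{eq:rules} and $h\ge0$, letting $t$ increase to $\tau$ along $I$ shows that $\bar J(x^{\tau-})\le k$ on $\{0<\tau\le T\}$. On $\{\tau=0\}$ we have $\bar J(x^{\tau-})\le0$, and on $\{\tau=\infty\}$ we have $\bar J(x^{\tau-})=\bar J(x)=R_T\le k$.

By the case already treated, there are elementary $x^n\to x^{\tau-}$ with $J(x^n)\to\bar J(x^{\tau-})$. Take simple $\tilde x^n\to x-x^{\tau-}$. The elementary processes $x^n+\one_{[\tau,T]}\tilde x^n$ converge to $x$, and their costs converge to $\bar J(x)$ on $\{\tau=\infty\}$. By \eqref{eq:loc}, a diagonal sequence converges to $x$ with costs converging to $\bar J(x)$ on $\{\bar J(x)<\infty\}$. On the complement, the costs tend to $+\infty$ by 1.
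\end{proof}

\section{Stochastic integrals of set-valued mappings}\label{sec:formula}

This section is restricted to hard constraints with $\Y\ne\emptyset$. If $S=\{y\}$, then $\bar J(x)=\int y\,dx$. In general, Theorem~\ref{thm:hull} allows one to regard $\bar J$ as a stochastic integral with respect to $S$. To compute it, we first identify the part of $S$ that is reached by semimartingales. Essential suprema of families of processes in this spirit go back to \cite{del}.

\begin{lemma}\label{lem:core}
There is a sequence $(y^n)_{n\ge1}$ in $\Y$ such that every $y\in\Y$ satisfies, almost surely, $y_t\in\cl\{y^n_t\mid n\ge1\}$ for all but countably many $t$.
\end{lemma}
\begin{proof}
Let $(O_j)$ be a countable base of $\reals^d$. For each $j$ and all rationals $p<q$ in $[0,T]$, choose countably many $y\in\Y$ that attain the essential union of the events $\{y_t\in O_j\ \forall t\in(p,q)\}$, $y\in\Y$. Let $(y^n)$ list all the chosen processes.

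A path of $y\in\Y$ has at most countably many discontinuities. If $t\in(0,T)$ is a continuity point and $y_t\in O_j$, the path stays in $O_j$ on a rational interval around $t$. Outside a null set that does not depend on $t$ or $j$, some $y^n_t$ then lies in $O_j$.
\end{proof}

We call
\[
\hat S_t:=\cl\co\{y^n_t\mid n\ge1\}\subset S_t
\]
the {\em semimartingale core} of $S$. It is optional, and it is unique up to sets with almost surely countable sections.

Fix $x\in\D$. Let $\Zs$ be the linear space of $z\in\Sm$ for which $z\bullet x$ has finite variation, and let $m^z$ be the atomless part of the random measure $d(z\bullet x)$. Although $dx$ need not be a measure, $m^z$ depends on $z$ pointwise in the following sense. The proof borrows Meyer's argument for convex functions of semimartingales \cite{mey}.

\begin{lemma}\label{lem:local}
Let $z\in\Zs$.
\begin{enumerate}
\item If $\varphi$ is a real semimartingale, then $\varphi z\in\Zs$ and $d((\varphi z)\bullet x)=\varphi\,d(z\bullet x)$.
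\item The measure $m^z$ vanishes on $\{z=0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The identity $(\varphi z)\bullet x'=\varphi\bullet(z\bullet x')$ holds for simple $x'$, and by continuity for all $x'\in\D$. For $x'=x$, the right side is a Stieltjes integral. This proves 1.

In 2 we may assume that $z$ is \cadlag. Indeed, $(z-z_+)\bullet x$ is an absolutely convergent sum of jumps, and $z=z_+$ outside a countable set. Take $\phi\in C_c^\infty(\reals^d)$ with $\phi(0)=1$ and put $z^\epsilon=\phi(z/\epsilon)z$. By 1 and dominated convergence,
\begin{equation}\label{eq:zero}
(z^\epsilon\bullet x)_t\to\int_{[0,t]}\one_{\{z=0\}}\,d(z\bullet x)\qquad\text{as }\epsilon\searrow0.
\end{equation}
It suffices to show that, for each $t$, the left side tends to zero in probability.

The function $p\mapsto\sqrt{1+|p|^2}$ has a positive definite Hessian. Adding and subtracting a large multiple of it, we write each component of $\phi(p)p$ as a difference of smooth convex Lipschitz functions. By scaling, each component of $z^\epsilon$ is a difference of two processes $\psi(z)$, where $\psi$ is smooth, convex and $L$-Lipschitz with $L$ independent of $\epsilon$. For such $\psi$, It\^o's formula gives
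\[
\psi(z)=\psi(z_0)+\int_{(0,\cdot]}\nabla\psi(z_-)\,dz+A,
\]
where $A$ is nondecreasing, $A_0=0$ and
\[
A_T\le L|z_T-z_0|+\Big|\int\nabla\psi(z_-)\,dz\Big|.
\]
Hence the integrals $\int H\,dz^\epsilon$, with $H$ predictable, $|H|\le1$ and $\epsilon>0$, are bounded in probability. Also $\|z^\epsilon\|\le\epsilon\sup_p|\phi(p)p|$. The linear maps $x'\mapsto(z^\epsilon\bullet x')_t$, $0<\epsilon\le1$, are therefore equicontinuous from $\D$ to $L^0$. They tend to zero at every simple $x'$, and hence also at $x$. Thus the limit in \eqref{eq:zero} is zero.
\end{proof}

The third main result is a counterpart on semimartingales of the support function formula in \cite[Corollary~15]{pt}. For one asset, the decomposition into a stochastic integral and a nonnegative cost is the one used in \cite{km}.

\begin{theorem}\label{thm:formula}
In the case of hard constraints, let $y^0\in\Y$ and $x\in\D$. Then $\bar J(x)<\infty$ almost surely if and only if there are a continuous adapted nondecreasing process $\lambda$ and an $\reals^d$-valued optional process $\theta$ with the following properties.
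\begin{enumerate}
\item For every $y\in\Y$, with absolutely convergent sum and integral,
\[
((y-y^0)\bullet x)_t=\sum_{s\le t}(y_s-y^0_s)\cdot\Delta x_s+\int_0^t(y-y^0)\cdot\theta\,d\lambda.
\]
\item The nonnegative variable
\[
\kappa:=\sum_t\sigma_{S_t-y^0_t}(\Delta x_t)+\int_0^T\sigma_{\hat S-y^0}(\theta)\,d\lambda
\]
is finite almost surely.
\end{enumerate}
In this case,
\[
\bar J(x)=\int y^0dx+\kappa.
\]
\end{theorem}
\begin{proof}
Replacing $S$ by $S-y^0$, we may assume that $y^0=0$. Let $z^1,\dots,z^m\in\Y$, and let $\Pi$ be a partition of $[0,T]$ into $\{0\}$ and dyadic intervals $(s,t]$. Write $\nu^j(I)=\int z^j\one_I\,dx$. Choosing one of the $z^j$ on each $I\in\Pi$ gives an element of $\Y$. There are only finitely many such choices, so almost surely
\begin{equation}\label{eq:paste}
\bar J(x)\ge\sum_{I\in\Pi}\max_{j\le m}\nu^j(I).
\end{equation}

We first show that property 1 implies $\bar J(x)=\kappa$, whether or not $\kappa$ is finite. Every $y\in\Y$ lies in $S$ everywhere and in $\hat S$ $\lambda$-almost everywhere, so $\bar J(x)\le\kappa$. Under 1, the $\nu^j$ are finite signed measures. As $\Pi$ is refined, the right side of \eqref{eq:paste} converges to the total mass of their lattice supremum. This follows pathwise from martingale convergence of their densities with respect to $\sum_j|\nu^j|$. Hence
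\[
\bar J(x)\ge\sum_t\max_{j\le m}z^j_t\cdot\Delta x_t+\int\max_{j\le m}z^j\cdot\theta\,d\lambda.
\]
Let $(s^i)$ be optional selections that are pointwise dense in $S$, and let the graphs of $\tau_k\in\T$ cover the jumps of $x$. Let $(z^j)$ start with $0$ and list the $y^n$ of Lemma~\ref{lem:core} and the processes $s^i\one_{[\tau_k]}$, all of which belong to $\Y$. Monotone convergence gives $\bar J(x)\ge\kappa$.

It remains to derive 1 from $\bar J(x)<\infty$. Taking $z^1=0$ and $z^2=y$ in \eqref{eq:paste} bounds the positive variation of the \cadlag\ process $y\bullet x$. Thus $\Y\subset\Zs$. Choose constants $c_n>0$ such that
\[
\lambda_t:=\sum_nc_n|m^{y^n}|([0,t])
\]
is finite almost surely. Then $\lambda$ is continuous and adapted, and $dm^{y^n}=a^n\,d\lambda$ for optional processes $a^n$.

Enumerate the finite sets $F$ of positive integers, including the empty one. Let $A_F$ be the optional set on which $F$ is the first set such that $(y^n)_{n\in F}$ is a basis of the linear span of $\{y^n\mid n\ge1\}$. On $A_F$, let $\theta$ be the unique vector in this span with $y^n\cdot\theta=a^n$ for all $n\in F$. This defines an optional process.

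Fix $y\in\Y$ and $F$. Let $\Gamma$ be the Gram matrix of $(y^n_+)_{n\in F}$, and define the semimartingales
\[
\gamma=\det\Gamma,\qquad(\beta_n)_{n\in F}=\operatorname{adj}(\Gamma)\,(y^n_+\cdot y_+)_{n\in F},
\]
with $\gamma=1$ if $F$ is empty. Outside a set with countable sections, $y$ and the $y^n$ agree with their right limits and, by Lemma~\ref{lem:core}, $y$ lies in the span of the $y^n$. On the remaining part of $A_F$ we have $\gamma>0$, and Cramer's rule shows that
\[
z:=\gamma y-\sum_{n\in F}\beta_ny^n
\]
vanishes there. By Lemma~\ref{lem:local}, $z\in\Zs$ and, on $A_F$,
\[
\gamma\,dm^y=\sum_{n\in F}\beta_n\,dm^{y^n}=\sum_{n\in F}\beta_n\,y^n\cdot\theta\,d\lambda=\gamma\,y\cdot\theta\,d\lambda.
\]
The sets $A_F$ partition $\Omega\times[0,T]$, so $dm^y=y\cdot\theta\,d\lambda$. The jumps of $y\bullet x$ are $y\cdot\Delta x$, and 1 follows.
\end{proof}

If $x$ has finite variation, property 1 holds with $\theta\,d\lambda$ equal to the atomless part $dx^c$ of $dx$. The first half of the proof then gives
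\begin{equation}\label{eq:fv}
\bar J(x)=\sum_t\sigma_{S_t}(\Delta x_t)+\int\sigma_{\hat S}\Big(\frac{dx^c}{|dx^c|}\Big)|dx^c|.
\end{equation}
In particular, $\bar J=J$ on simple processes.

\section{Applications}\label{sec:app}

We begin with the currency market model of \cite{ks}, in the form used in \cite[Section~8]{pt}. Let $S$ be an optional mapping whose values are closed convex cones in $\reals^d_+$. A simple process $x$ is {\em self-financing} if $\Delta x_t\cdot p\le0$ for all $p\in S_t$ and all $t$. It is {\em long-only} if all its components are at least $-1$, so that an agent who starts with one unit of each asset is never short. An optional process $Y$ is a {\em strong supermartingale} if $Y_\tau$ is integrable and $E[Y_\tau\mid\F_\rho]\le Y_\rho$ for all $\rho\le\tau$ in $\T$.

Supermartingale price systems appear in \cite{bckm}, where the existence of a strictly consistent one is an assumption. For the frictionless case of the next theorem, see \cite{kp}.

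\begin{theorem}\label{thm:currency}
The following are equivalent.
\begin{enumerate}
\item The terminal holdings $x^1_T$ of simple self-financing long-only strategies are bounded in probability.
\item There is a selection $Y\in\Sm$ of $S$ whose components are strong supermartingales and which satisfies $Y^1_T>0$.
\end{enumerate}
In this case, the price system $Y/Y^1$ is an optional semimartingale and a selection of $S$. If $S$ is right-osc, $Y$ can be taken \cadlag, and $Y/Y^1$ is then a semimartingale.
\end{theorem}
\begin{proof}
Assume 2 and let $x$ be as in 1. Let $\tau_1\le\dots\le\tau_n=T$ be stopping times covering its jumps. Put $\tau_0=0$, $V_0=(1,\dots,1)$ and $V_i=V_0+x_{\tau_i}\ge0$. Then
\[
E[V_i\cdot Y_{\tau_i}]\le E[V_{i-1}\cdot Y_{\tau_i}]\le E[V_{i-1}\cdot Y_{\tau_{i-1}}].
\]
Thus $E[(1+x^1_T)Y^1_T]\le E[V_0\cdot Y_0]$, which gives 1.

Assume 1 and consider the convex cone
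\[
C=\{(x-x',-x^1_T)\mid x\text{ simple and self-financing},\ x'\in\D^2,\ x'\ge0\}.
\]
Suppose that $\|x-x'\|_{\D^2}\le1$ and let $\tau=\inf\{t\mid|x_t-x'_t|>k\}$. Then $k^{-1}x^{\tau-}$ is simple, self-financing and long-only, and it equals $x/k$ with probability at least $1-k^{-2}$. Hence Lemma~\ref{lem:sep} applies, and we may take $c=0$ because $C$ is a cone.

Let $Y\in\Sm$ represent the functional $x\mapsto\ell(x)+E[Zx^1_T]$ as in Lemma~\ref{lem:rep}. Then $E\int Y\,dx\le0$ for all simple self-financing $x$. Lemma~\ref{lem:bipolar} for hard constraints shows that $Y$ is a selection of $S$. Moreover,
\[
E\int Y\,dx'\ge E[Z(x')^1_T]\qquad\forall x'\in\D^2,\ x'\ge0.
\]
Taking $x'=\xi\one_{[\rho,\tau)}$ with bounded $\F_\rho$-measurable $\xi\ge0$ gives the strong supermartingale property. Taking $x'=\xi\one_{\{T\}}$ gives $Y^1_T\ge E[Z\mid\F_T]>0$.

By the section theorem, $Y^1$ dominates the martingale $E[Y^1_T\mid\F_t]$, whose paths are bounded away from zero. Therefore $Y_+/Y^1_+$ is a semimartingale and differs from $Y/Y^1$ by an absolutely summable process. If $S$ is right-osc, $Y_+$ also satisfies 2.
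\end{proof}

For $d=2$, let $S_t$ be the cone generated by $\{1\}\times[b_t,a_t]$, where $0\le b\le a$ are adapted and \cadlag. The no unbounded profit condition of \cite{km} then implies condition 1. Theorem~\ref{thm:currency} thus contains \cite[Theorem~2.8]{km}, to which the existence theorem of that paper is reduced.

In dimension one, the weights in Theorem~\ref{thm:bd} can be replaced by a simpler condition. The result characterizes the semimartingale form of Mokobodzki's condition for arbitrary optional barriers. We use the convention $0\cdot\infty=0$.

\begin{corollary}\label{cor:barriers}
Let $b\le a$ be extended real optional processes with $b<\infty$ and $a>-\infty$. There is a semimartingale between $b$ and $a$ if and only if there is an adapted \cadlag\ process between them and the costs
\[
\sum_t\big[a_t(\Delta x_t)^+-b_t(\Delta x_t)^-\big],\qquad x\text{ simple},\ \|x\|\le1,
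\]
are bounded below in probability.
\end{corollary}
\begin{proof}
Necessity follows from Theorem~\ref{thm:bd}. Conversely, the same theorem gives $y\in\Sm$ between the barriers. Let $z$ be adapted, \cadlag\ and between the barriers. Put $r=y-y_+$, $\zeta=z-y_+$ and
\[
v^\pm_t=\sup_{s\le t}\ \min\Big\{r^\pm_s,\ \inf_{q\in[s,t]}\zeta^\pm_q\Big\},
\]
where $r^\pm$ and $\zeta^\pm$ are positive and negative parts. For fixed $s$, the minimum, extended by zero to $t<s$, is \cadlag\ in $t$ with variation at most $2|r_s|$. The set $\{r\ne0\}$ is covered by countably many stopping times, and $\sum_s|r_s|<\infty$. Hence $v=v^+-v^-$ is adapted, \cadlag\ and of finite variation.

If $\zeta_t\ge0$, then $v^-_t=0$ and $\min\{r^+_t,\zeta_t\}\le v_t\le\zeta_t$, so $v_t$ lies between $r_t$ and $\zeta_t$. The case $\zeta_t\le0$ is symmetric. The semimartingale $y_++v$ therefore lies between $y$ and $z$.
\end{proof}

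\begin{corollary}
Let $A$ be an optional set and let $X$ be a real optional process. Then $X$ agrees on $A$ with a semimartingale if and only if it agrees on $A$ with an adapted \cadlag\ process and the sums $\sum_tX_t\Delta x_t$ are bounded in probability as $x$ ranges over the simple processes with $\|x\|\le1$ that jump only in $A$.
\end{corollary}
\begin{proof}
Necessity follows from \eqref{eq:int}. For sufficiency, let $b=a=X$ on $A$ and $b=-\infty$, $a=\infty$ elsewhere. Given a simple $x$ with $\|x\|\le1$, let $\tau$ be the time of its first jump outside $A$. Then $x^{\tau-}$ jumps only in $A$. The cost of $x$ equals that of $x^{\tau-}$ on $\{\tau=\infty\}$ and is $+\infty$ otherwise. Thus Corollary~\ref{cor:barriers} applies.
\end{proof}

The last example shows that the core in \eqref{eq:fv} can be strictly smaller than a continuous $S$. It also shows that Corollary~\ref{cor:barriers} fails in dimension two, even under the representation by \cadlag\ selections assumed in \cite{pt}.

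\begin{example}
Let $\F$ be trivial, and let $\varphi$ be continuous with $\varphi_0=0$ and infinite variation on every interval. Let $S_t\subset\reals^2$ be the segment from $(0,\varphi_t)$ to $(1,0)$.
\begin{enumerate}
\item The core of $S$ is $\{(1,0)\}$, and $\bar J(x)=x^1_T$ for every continuous $x$ with $x_0=0$. For $x_t=(-t,0)$, this gives $\bar J(x)=-T$, whereas formula \eqref{eq:J} gives $0$.
\item Replace $S_0$ by $\{(0,0)\}$. Then every point of the graph of $S$ lies on a continuous selection and $J(\X(1))$ is bounded below, but no \cadlag\ semimartingale is a selection.
\end{enumerate}
\end{example}
\begin{proof}
Here $\Sm$ consists of the functions of finite variation, and every selection satisfies $y^2=(1-y^1)\varphi$. If $y\in\Y$, then $1-y^1$ cannot be bounded away from zero on an interval, since $\varphi$ would have finite variation there. Thus $y=(1,0)$ at all continuity points of $y$. Claim 1 follows from Theorem~\ref{thm:formula} with $y^0=(1,0)$ and $\lambda=0$.

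In 2, every continuous $y^1$ with values in $[0,1]$ and $y^1_0=0$ gives a continuous selection. The function $(1,0)\one_{(0,T]}$ belongs to $\Y$, so $J(\X(1))$ is bounded below. By the above, every $y\in\Y$ has $y_{0+}=(1,0)\ne y_0$.
\end{proof}

\end{document}
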